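# Tight Bounds on the Number of Variables in Edge Formulations of the Multi-Depot Rural Postman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how far the depot index can be removed from integer formulations of the Multi-Depot Rural Postman Problem, in the version where a route may not visit another depot. We consider *edge formulations* for a fixed number $k$ of depots. Each edge carries $b$ binary variables that describe, by a fixed rule, how the routes traverse it. No optimal solution that the variables can describe is cut off. There may be exponentially many constraints, provided that violations have short certificates. Assuming NP ≠ coNP, we prove that: *i)* the least $b$ for which an edge formulation always yields the optimal value is $k\log_2(3/2)+O(\log k)$; *ii)* the best worst-case ratio of an edge formulation tends to $3/2$ when $b$ grows faster than $\log k$ but more slowly than any power of $k$; *iii)* this ratio is 2 when $1\le b\le\log_2k-1$. We also show, with no complexity assumption, that allowing at most $\mu\ge2$ traversals of each edge in total can raise the optimal cost by a factor arbitrarily close to $3/2$. For $\mu\ge6$ the factor never exceeds $3/2+1/(\mu-5)$.

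**Key words:** Arc routing; multiple depots; aggregation; worst-case analysis; lower bounds.

## 1 Introduction

Our aim is to determine how many variables per edge are needed to model the Multi-Depot Rural Postman Problem (MDRPP). In this problem each of $k$ depots operates one closed route, and the routes must jointly traverse a set of required edges at least cost.

With one depot, two binary variables per edge suffice, one for each possible traversal [10]. The first exact model for the undirected MDRPP repeats these variables for every depot [9]. Fernández, Laporte and Rodríguez-Pereira [7] proposed to drop the depot index. They keep at most two binary variables per edge, whatever the number of depots, and add *depot inequalities* to bring each route back to its own depot. This allowed them to handle much larger instances, and they later applied the idea to location-arc routing [8].

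We will see that their model is not exact for three or more depots: it can exclude every optimal solution, and it admits infeasible points. It is natural to ask whether a repair is possible with further inequalities, with general integer variables, or with a few more variables per edge that carry partial information about the depots. We answer this question for a class of models, called edge formulations, that allows all three remedies.

Several earlier results are related to ours. Karp and Papadimitriou [13] introduced the use of NP ≠ coNP to rule out tractable linear descriptions. Cevallos, Weltge and Zenklusen [1] bound the number of integer variables in formulations of matching and traveling salesman problems. They limit the number of constraints and leave the meaning of the variables free, whereas we do the opposite. Splitting an Eulerian graph into paths with prescribed ends and cycles is known to be hard [14]. Our reduction starts from edge colouring [12]. It is a flow counterpart of the principle that adding a non-coset constraint to linear equations over a finite abelian group gives a hard problem [6], and it composes sets of flow values in series and in parallel as in [5]. Cohen and Shinkar [2] proved that every symmetric Boolean function of $k$ variables is a union of $(3/2)^k\mathrm{poly}(k)$ affine subspaces, and that this is tight. The count behind our constant $\log_2(3/2)$ is theirs. What is new is that it governs a routing model. We know of no earlier lower bound on the number of variables per edge for the MDRPP. Our ratios compare optimal values of models, and should not be confused with guarantees of approximation algorithms such as that of [3].

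Our contributions are the following: *i)* we show that the price of a large constant bound on the total number of traversals of an edge tends to $3/2$; *ii)* we characterize the variable definitions for which feasibility can be checked efficiently; *iii)* we deduce the three regimes of Table 1.

Table 1: Best worst-case ratio of an edge formulation with $k$ depots, if NP ≠ coNP

| Binary variables per edge | Ratio |
|---|---|
| $1\le b\le\log_2k-1$ | $2$ |
| $b/\log k\to\infty$ and $b=k^{o(1)}$ | $3/2+o(1)$ |
| $b\ge k\log_2(3/2)+\log_2k+3$ | $1$, which is impossible for $b<k\log_2(3/2)$ |

Section 2 defines the problem and analyzes bounded traversals. Section 3 introduces edge formulations and proves the characterization. Section 4 establishes Table 1, and Section 5 concludes.

## 2 Formal definition and properties

We work with the simplified graphs of [7]. An instance consists of a graph $G=(V,E)$, depots $D=\{d_1,\dots,d_k\}\subset V$, required edges $R\subseteq E$, and non-negative costs $c$ satisfying the triangle inequality. Every vertex is incident with a required edge, and each component of $(V,R)$ contains at most one depot. Any two vertices are adjacent unless both are depots.

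A *route* of $d_i$ is a non-empty closed walk that visits $d_i$ and no other depot. The last requirement is implicit in [7]. The depot inequalities are designed to cut off tours through two depots, and the optimal value stated for the example in Theorem 2.2 of that paper relies on it. A *solution* consists of one route per depot, such that every required edge is traversed. The optimal cost is denoted by $z^*$.

Write $[k]=\{1,\dots,k\}$, let $\mathbf 1_i$ be the $i$-th unit vector, and let $\delta(S)$ be the set of edges with exactly one end in $S$. If route $i$ traverses $e$ exactly $x^i_e$ times, we call $x_e=(x_e^1,\dots,x_e^k)$ the *pattern* of $e$, and $|x_e|=\sum_ix^i_e$ its *weight*.

It is convenient not to require each $x^i$ to be connected. A *weak solution* is a family of patterns $x_e\in\mathbb Z_+^k$, $e\in E$, such that:

W1) each multigraph $x^i$ has even degrees, positive degree at $d_i$, and degree zero at the other depots;

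W2) the support $\{e:|x_e|>0\}$ contains $R$, and each of its components contains a depot.

Its cost is $\sum_ec_e|x_e|$. Every solution is a weak solution.

In several examples the vertices are given positions on a line. An *idle* depot is then placed at position 0. Its only required edge has cost zero and joins it to a new vertex at the same position.

### 2.1 Optimality conditions

Let $P_k=\{0,1\}^k\cup\{2\cdot\mathbf 1_i:i\in[k]\}$.

**Proposition 2.1** *Let $x$ be a weak solution.*

*i) There is a solution with the same weight as $x$ on every edge.*

*ii) There is a weak solution $x'\le x$ whose patterns all lie in $P_k$.*

**Proof:** *i)* Split each $x^i$ into its non-trivial connected components, and call the one containing $d_i$ rooted. If unrooted components remain, then by W2 one of them shares a vertex with a rooted component, and we merge the two. An unrooted component contains no depot, so W1 is preserved. At the end each depot has a connected Eulerian multigraph, which is a route.

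*ii)* If $x_e$ has an odd entry, reduce all its entries modulo 2. If $x_e\neq0$ has only even entries, replace it by $2\cdot\mathbf 1_i$ for some $i$ with $x_e^i>0$. Parities and support are unchanged and no entry increases, so W1 and W2 still hold. ■

Thus $z^*$ is the least cost of a weak solution with patterns in $P_k$. The next result shows that no non-zero binary pattern can be dispensed with.

**Proposition 2.2** *Let $\emptyset\ne W\subseteq[k]$. There is an instance with integer costs and $z^*=6|W|$, containing an edge $e$ such that every weak solution $x$ costs at least*
$$5|W|+2|W\setminus Z|+|x_e|\ \ge\ 6|W|+|W\triangle Z|, \tag{1}$$
*where $Z=\{i:x^i_e\text{ is odd}\}$.*

**Proof:** Costs are distances on a line. Place $u$ at 1 and $v$ at 2, and let $e=(u,v)$. For $i\in W$, place $d_i$ and $s_i$ at 0, and $s_i'$ and $t_i$ at 3. The required edges are $(d_i,t_i)$, $(s_i,u)$ and $(v,s_i')$, and they cost $5|W|$ in total. The other depots are idle. Each route $(d_i,s_i,u,v,s_i',t_i,d_i)$ costs 6, so $z^*\le6|W|$.

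Let $S$ be the set of vertices at positions 0 and 1. Every edge of $\delta(S)\setminus\{e\}$ costs at least 2. For $i\in W\setminus Z$, the multigraph $x^i$ has an even number of edges in $\delta(S)\setminus\{e\}$. Hence it has one in addition to the copy that serves $(d_i,t_i)$. This gives the first bound. The second follows from $|x_e|\ge|Z|=|W|-|W\setminus Z|+|Z\setminus W|$. ■

In every optimal solution of this instance, the pattern of $e$ is the incidence vector of $W$. Condition O2 of [7] allows two traversals per edge. It is valid for each route separately, but for $k\ge3$ it is not valid for the total over all routes, which is what the variables of [7] count.

### 2.2 Worst-case analysis

Let $z_\mu$ be the least cost of a solution in which every edge has weight at most $\mu$. We first construct instances in which many routes need the same unrequired edges.

**Lemma 2.1** *Let $p\ge2$ and $\mu\ge1$ be integers, let $w=(p\mu)^{p-1}$, and let $W\subseteq[k]$ with $|W|=w$. There is an instance with $0<z^*\le(2p^2+2p+2)w$, and a set of edges of cost at least 1, called links, with the following property. If a weak solution has, on each link, at most $\mu$ odd entries with index in $W$, then its cost is at least*
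$$(3p^2-3p)w\ \ge\ (3/2-3/p)\,z^*.$$

**Proof:** Put $q=p\mu$. For $j=0,\dots,p-1$, create a set $A_j$ of $q^{p-1-j}$ vertices at position $j$, and a set $B_j$ of $q^j$ vertices at position $j+1$. All $w$ edges between $A_j$ and $B_j$ are required. We call them the edges of *layer* $j$. For $i\in W$, place $d_i$ at 0 and a vertex $t_i$ at $p$, and make $(d_i,t_i)$ required. The other depots are idle.

The *span* of an edge is the distance between the positions of its ends. Apart from the required edges of the idle depots, an edge of span $h$ costs $1+ph$. These costs satisfy the triangle inequality.

Assign to each $i\in W$ its own edge $(a_j,b_j)$ in each layer. The route $(d_i,a_0,b_0,\dots,a_{p-1},b_{p-1},t_i,d_i)$ has $2p+2$ edges and total span $2p$. This proves the bound on $z^*$.

The *links* are the edges between $B_j$ and $A_{j'}$ with $j<j'$. Their number is
$$\sum_{j=0}^{p-2}q^j\sum_{j'=j+1}^{p-1}q^{p-1-j'}\ \le\ \frac{2(p-1)w}{q}\ \le\ \frac{2w}{\mu}. \tag{2}$$

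Define a potential $\varphi$ equal to the position minus one on the sets $B_j$ and on the vertices $t_i$, $i\in W$, and equal to the position elsewhere. A step along a layer edge leaves $\varphi$ unchanged. Any step increases $\varphi$ by at most its span plus one. The increase can exceed the span only if the step goes from a vertex of the first kind to one of the second kind without decreasing the position. Such a step is a link.

Now consider a weak solution as in the statement. Reserve one copy of each required edge. The reserved copies have total span $2pw$. For $i\in W$, the reserved copy of $(d_i,t_i)$ belongs to $x^i$. After deleting this copy, the edges of odd multiplicity in $x^i$ contain a path $\pi_i$ from $d_i$ to $t_i$.

Since $\varphi(t_i)-\varphi(d_i)=p-1$, the non-layer edges of $\pi_i$ have total span at least $p-1-\ell_i$, where $\ell_i$ is the number of links on $\pi_i$. None of these copies is reserved. Each link lies on at most $\mu$ of the paths, so $\sum_i\ell_i\le2w$ by (2). The total span is therefore at least $2pw+(p-1)w-2w=(3p-3)w$, and the cost is at least $p$ times this amount. Finally,
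$$\frac{3p^2-3p}{2p^2+2p+2}=\frac32-\frac{6p+3}{2p^2+2p+2}\ge\frac32-\frac3p. \qquad ■$$

**Theorem 2.1** *For every integer $\mu\ge2$, the supremum of $z_\mu/z^*$ over instances with any number of depots is at least $3/2$. For $\mu\ge6$, every instance satisfies*
$$z_\mu\le\Big(\frac32+\frac1{\mu-5}\Big)z^*.$$

**Proof:** The lower bound follows from Lemma 2.1 as $p\to\infty$.

For the upper bound, put $\lambda=\mu-5$. By Proposition 2.1, there is an optimal solution that traverses each edge incident with a depot at most twice. Cut its routes at their visits to the depots. This gives *loops* $Q=(d,v_1,\dots,v_r,d)$, whose *inner walks* $(v_1,\dots,v_r)$ avoid $D$. An edge joining two vertices of $Q$ costs at most $c(Q)/2$. Let $H$ be the multigraph on $V\setminus D$ formed by all the inner walks.

*Classes and homes.* Take a Gomory–Hu tree of $H$ [11], choose a root, and delete the tree edges of value less than $\lambda$. We call the resulting components *classes*. A cut of $H$ that splits a class has at least $\lambda$ edges. For a class $X$, let $X^\downarrow$ consist of the vertex of $X$ nearest to the root and all its descendants. Fewer than $\lambda$ edges of $H$ leave $X^\downarrow$.

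Call $X$ the *home* of a loop if its inner walk meets $X$ and stays within $X^\downarrow$. A loop has at most one home, because two distinct classes cannot each lie below the other. Moreover,
$$\text{fewer than $\lambda$ loops meet a class $X$ without having $X$ as their home,} \tag{3}$$
since each of them uses an edge of $H$ leaving $X^\downarrow$.

*Construction.* We distribute edge copies among the depots and a common pool. An edge with equal ends is understood to be omitted. Steps *b)* and *c)* apply only to the loops not treated in *a)*.

*a)* Suppose that neither $(d,v_1)$ nor $(v_r,d)$ is required. Put the inner walk and the edge $(v_1,v_r)$ in the pool. Replace the two depot edges by two copies of the cheaper one, and give these to $d$. The cost increases by at most $c(Q)/2$.

*b)* Suppose that the loop has a home. Let $u$ and $v$ be the first and last vertices of its inner walk in that class. Move the part between them to the pool, and call the rest the *outer walk*. For a loop without a home, the outer walk is the whole loop. Every closed outer walk stays with its depot.

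*c)* Group the remaining outer walks by their ends $\{u,v\}$. Pair the members of each group, leaving at most one unpaired.

- An unpaired walk is closed with the edge $(u,v)$ and stays with its depot. This adds at most $c(Q)/2$.
- Consider a pair coming from loops $Q$ and $Q'=(d',v'_1,\dots,v'_s,d')$, with $c(Q')\le c(Q)$. In the outer walk of $Q'$, bypass $d'$ with the *shortcut* $(v'_s,v'_1)$. Together with the outer walk of $Q$ this forms a closed walk, which we give to the depot of $Q$. Give $d'$ two copies of each of the two depot edges of $Q'$. The increase is
$$c_{(v'_s,v'_1)}+c_{(d',v'_1)}+c_{(v'_s,d')}\le c(Q')\le\tfrac12\big(c(Q)+c(Q')\big).$$

*d)* Let $T$ be the set of vertices of odd degree in the pool. Each class contains an even number of them. Hence any set $S$ with $|S\cap T|$ odd splits a class, and at least $\lambda$ edges of $H$ leave it. By the theorem of Edmonds and Johnson [4], a non-negative vector with value at least 1 on all such cuts costs at least as much as a cheapest $T$-join. So $H$ contains a $T$-join of cost at most $c(H)/\lambda\le z^*/\lambda$. Add it to the pool, and give the pool to $d_1$.

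Every required edge is retained, every inner walk remains connected to its depot, and the pool avoids $D$. We have therefore built a weak solution of cost at most $(3/2+1/\lambda)z^*$.

*Weights.* An edge incident with a depot is held by that depot alone. Let $e$ join two other vertices. We count the depots that can hold a copy of it.

- Fewer than $\lambda$ outer walks contain $e$. If its ends lie in different classes, then $H$ has fewer than $\lambda$ copies of $e$. Otherwise (3) applies, since an outer walk has no edge inside its home.
- At most one unpaired walk is closed with $e$.
- The edge $e$ is the shortcut of at most four loops. Indeed, such a loop uses a required edge between a depot and an end of $e$. Each end has at most one such edge, and that edge is traversed at most twice.
- The pool belongs to a single depot.

Thus at most $(\lambda-1)+1+4+1=\mu$ depots hold $e$. Applying Proposition 2.1 *ii)* and then *i)* gives a solution with all weights at most $\mu$. ■

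## 3 Edge formulations and complexity analysis

Theorem 2.1 shows that the variables must allow many routes on one edge. We now ask how much they must say about the identity of those routes.

### 3.1 Edge formulations

Fix $k$. A *state* is a non-empty set of patterns that all have the same weight. An *encoding with $b$ variables* is a list of at most $2^b$ states. The binary variables of an edge select a state, and thereby assert that the pattern of the edge belongs to it. States may overlap, and they need not cover all patterns.

A *state vector* $(\Lambda_e)_{e\in E}$ is *consistent* with $x$ if $x_e\in\Lambda_e$ for all $e$. Its cost is determined by the weights of its states. An *edge formulation* consists of an encoding and, for every instance with $k$ depots, a set of *accepted* state vectors, such that:

F1) every accepted vector is consistent with some weak solution;

F2) every state vector that is consistent with an optimal solution is accepted;

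F3) every rejected vector has a certificate of rejection that can be verified in polynomial time.

Here and below, $k$ and the encoding are fixed when we speak of polynomial time.

Condition F3 holds for any system of linear inequalities of polynomial encoding length, provided that membership of an inequality in the system has a polynomially verifiable certificate. The system may be exponentially large, may depend on the costs, and may be hard to separate. It may also use polynomially many continuous variables, even with a depot index, since an infeasible linear system has an infeasible subsystem of polynomial size.

An integer variable with range $\{0,\dots,U\}$ counts as $\lceil\log_2(U+1)\rceil$ binary variables. Depot-indexed traversal variables correspond to states with one pattern each. The variables of [7] correspond to three states, consisting of all the patterns of weight 0, 1 and 2.

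The definition excludes variables that do not describe the traversals of their own edge. It also excludes constraints that break ties among the optimal solutions that the encoding can describe. Our lower bounds make no claim about such models.

The *ratio* of a formulation is the supremum, over instances with $z^*>0$, of the least cost of an accepted vector divided by $z^*$. This least cost is infinite if no vector is accepted. The ratio is at least 1 by F1. A formulation is *exact* if the least cost is always $z^*$. An encoding is *proper* if each of the patterns $0,\mathbf 1_1,\dots,\mathbf 1_k$ lies in some state.

**Proposition 3.1** *An edge formulation whose encoding is not proper has ratio at least 2.*

**Proof:** Costs are distances on a line. Place $d_i$ at 0 and $y_1,\dots,y_4$ at 1. Require the cycle $(d_i,y_1,y_2,y_3,y_4,d_i)$, and let the other depots be idle. Then $z^*=2$. If $\mathbf 1_i$ lies in no state, both required edges at $d_i$ have weight at least 2 in any accepted vector. If $0$ lies in no state, all four edges $(d_i,y_j)$ have positive weight. In either case the cost is at least 4. ■

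### 3.2 Complexity analysis

For a state $\Lambda$, let $\bar\Lambda\subseteq\mathbb F_2^k$ be its reduction modulo 2. A non-empty subset of $\mathbb F_2^k$ is *affine* if it is a coset of a subspace or, equivalently, if it contains the sum of any three of its elements. We call $\Lambda$ affine if $\bar\Lambda$ is affine.

**Theorem 3.1** *Fix an encoding.*

*i) If all its states are affine, one can decide in polynomial time whether a state vector is consistent with a weak solution. Accepting precisely these vectors gives an edge formulation.*

*ii) If the encoding is proper and some state is not affine, then every acceptance rule satisfying F1 and F2 is NP-hard. Unless NP = coNP, no edge formulation uses this encoding.*

To prove *ii)*, we show that any non-affine set can simulate three colours. Let $L\subseteq\mathbb F_2^k$. An *$L$-network* is a loopless multigraph with a vector $\tau_e\in\mathbb F_2^k$ on each edge. An *assignment* chooses $f_e\in L+\tau_e$ for every edge. Its *boundary* at $v$ is $\sum_{e\in\delta(v)}f_e$. A connected $L$-network with two terminals *realizes* the set of vectors $g$ for which some assignment has boundary $g$ at both terminals and zero elsewhere. The two terminal values are necessarily equal, because all the boundaries sum to zero.

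A single edge realizes $L$. If $M$ and $M'$ are realizable, then so is $M\cap M'$, by series composition, and so is $M+M'$, by parallel composition. Every translate $M+\tau$ is also realizable: add $\tau$ to the vectors $\tau_e$ along a path between the terminals.

**Lemma 3.1** *Let $L$ be non-empty and not affine. There are a subspace $C$ and vectors $\alpha,\beta$, with $\alpha,\beta,\alpha+\beta\notin C$, such that $\{\alpha,\beta,\alpha+\beta\}+C$ is realizable.*

**Proof:** Let $M$ be a smallest non-empty realizable set that is not affine. After a translation, $0,\alpha,\beta\in M$ and $\alpha+\beta\notin M$. By minimality, every realizable proper subset of $M$ containing 0 is a subspace. In particular,
$$A=M\cap(M+\alpha)\quad\text{and}\quad B=M\cap(M+\beta)$$
are subspaces, with $\alpha\in A\setminus B$ and $\beta\in B\setminus A$. Put $C=A\cap B$. None of $\alpha,\beta,\alpha+\beta$ lies in $C$.

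We claim that $M\cap(A+B)=A\cup B$. One inclusion is clear. For the other, let $y+y'\in M$ with $y\in A$ and $y'\in B$. If $y'\in A$, then $y+y'\in A$. Otherwise $y'+\alpha\notin M$. The set $M\cap(M+y')$ then contains 0 but not $\alpha$, so it is a subspace. It contains $y$ and $\beta$, whence $y+\beta\in M$. Therefore $y\in B$ and $y+y'\in B$, which proves the claim.

So $X=A\cup B$ is realizable. Next,
$$Y:=X\cap(X+\alpha+\beta)=\{\alpha,\beta\}+C.$$
Indeed, for $y\in A$ the vector $y+\alpha+\beta$ is not in $A$, and it is in $B$ exactly when $y+\alpha\in C$. The case $y\in B$ is symmetric. It follows that
$$(Y+B)\cap A=\{0,\alpha\}+C\quad\text{and}\quad(Y+A)\cap B=\{0,\beta\}+C$$
are realizable. Their sum, intersected with $X$, is $\{0,\alpha,\beta\}+C$. Translating by $\alpha+\beta$ completes the proof. ■

**Proof of Theorem 3.1:** *i)* The states determine the support. We can therefore check W2, and check that every depot has positive degree. An edge of weight $\omega$ at $d_i$ must have the pattern $\omega\mathbf 1_i$, and we check that this pattern lies in its state. It remains to choose an element of $\bar\Lambda_e$ for every other edge so that all degrees are even. This is a linear system over $\mathbb F_2$.

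*ii)* Let $\Lambda$ be a non-affine state and $L=\bar\Lambda$. We reduce from 3-edge-colourability of cubic graphs, which is NP-complete [12].

Given a cubic graph, replace each edge by the fixed network of Lemma 3.1, and call the result $N$. Three values in $\{\alpha,\beta,\alpha+\beta\}+C$ can sum to zero only if they lie in three different cosets of $C$. Conversely, $\alpha$, $\beta$ and $\alpha+\beta$ sum to zero. Hence the cubic graph is 3-edge-colourable if and only if $N$ has an assignment with zero boundary everywhere.

Subdividing each edge, with the same $\tau_e$ on both halves, makes $N$ simple and preserves this equivalence. Put $\sigma(v)=\sum_{e\in\delta(v)}\tau_e$. Colourability is then equivalent to the existence of vectors
$$g_e\in L\ \ (e\in E(N))\quad\text{with}\quad\sum_{e\in\delta(v)}g_e=\sigma(v)\ \ (v\in V(N)). \tag{4}$$

We now build an MDRPP instance. Add $k$ depots to $N$. For every $v\in V(N)$ and $i\in[k]$, add one path $(d_i,t,t',v)$ if $\sigma_i(v)=1$, and two such paths if $\sigma_i(v)=0$. Each path has its own new vertices $t,t'$. The required edges are the first and last edges of these paths. The required components are thus stars, each with at most one depot. Complete the graph, giving cost 1 to the edges incident with a depot and cost 0 to all others.

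Define a state vector as follows. The edges of $N$ receive $\Lambda$. The edges of the paths from $d_i$ receive a state containing $\mathbf 1_i$. All other edges receive the state $\{0\}$.

Suppose that (4) is solvable. Lift each $g_e$ to a pattern in $\Lambda$, and put $\mathbf 1_i$ on the paths from $d_i$. Then $x^i$ has even degree at every vertex other than $d_i$, and hence also at $d_i$. It is connected, since its paths join $d_i$ to every vertex of $N$. We obtain a solution of cost $c(R)$, which is optimal. By F2 the state vector is accepted.

Conversely, suppose that it is accepted. By F1 it is consistent with a weak solution. Each path edge $(d_i,t)$ has weight 1, so its pattern is $\mathbf 1_i$. Parity at $t$ and $t'$ forces the same pattern on the rest of the path. Parity at the vertices of $N$ then gives (4).

Acceptance is therefore NP-hard. Under F3, non-colourability would be in NP, and NP would equal coNP. ■

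The rule in *i)* can be written as a mixed 0–1 linear program. It has one continuous variable for the weight of each edge, and one inequality excluding each rejected binary vector. These inequalities can be separated in polynomial time at integer points, which is also where the algorithm of [7] separates its depot inequalities.

**Remark 3.1** The three states used in [7] are affine for $k\le2$, and they then cover $P_k$. For $k\ge3$ the state of weight 1 is not affine. So, unless NP = coNP, no choice of inequalities turns these variables into an edge formulation.

For the inequalities of [7] the failure can be seen directly. Let $k=3$, let $N$ be the Petersen graph, and attach one path from each depot to each vertex as above. Traverse the paths and the edges of $N$ once. The resulting point is connected and Eulerian, so it satisfies the connectivity and parity inequalities. It is infeasible, because a decomposition into routes would 3-edge-colour $N$.

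On the other hand, $N$ has six perfect matchings and each edge lies in two of them. Let $\hat x^i$ be the average of the six Eulerian subgraphs formed by a perfect matching and the paths from $d_i$. Our point is $\hat x^1+\hat x^2+\hat x^3$. For $S\subseteq V\setminus D$ and any odd set $H_i\subseteq\delta(S)\cap\delta(d_i)$, parity and convexity give
$$\hat x^i(\delta(S)\setminus H_i)\ge\hat x^i(H_i)-|H_i|+1.$$
Since $\hat x^i$ vanishes at the other depots, summing over a set of depots shows that the corresponding depot inequality holds. Thus Proposition 3.1 of [7] fails for three depots.

## 4 Number of binary variables per edge

Let $\rho(k,b)$ be the infimum of the ratios of the edge formulations for $k$ depots with $b$ variables per edge. Theorem 3.1 confines us to affine states, and these are small.

**Lemma 4.1** *Let $\Lambda$ be an affine state of weight $\omega$. Then $|\bar\Lambda|\le2^\omega$, and at most $2\omega$ coordinates are non-zero in some element of $\bar\Lambda$.*

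**Proof:** Every element of $\bar\Lambda$ has at most $\omega$ ones. An affine set of dimension $r$ projects bijectively onto some $r$ coordinates, so it has an element with at least $r$ ones. Hence $r\le\omega$. A coordinate that is not identically zero equals one on at least half of $\bar\Lambda$. Averaging the number of ones gives the second claim. ■

**Theorem 4.1** *Let $k,b,\lambda\ge1$ and $p\ge2$ be integers. The upper bounds on $\rho$ below are unconditional, and the lower bounds hold if NP ≠ coNP.*

*i) $\rho(k,b)\le2$, with equality if $b\le\log_2k-1$.*

*ii) $\rho(k,b)\le3/2+1/\lambda$ if $b\ge(\lambda+5)\log_2(k+1)$, and $\rho(k,b)\ge3/2-3/p$ if $k\ge12(pb)^{2p}$.*

*iii) An exact edge formulation exists if $b\ge k\log_2(3/2)+\log_2k+3$, and $\rho(k,b)>1$ if $b<k\log_2(3/2)$.*

*iv) For every $\gamma<\log_2(3/2)$ there is an $\varepsilon>0$ such that $\rho(k,b)\ge1+\varepsilon$ whenever $k$ is large enough and $b\le\gamma k$.*

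**Proof:** For each upper bound we exhibit affine states and apply Theorem 3.1 *i)*. For the lower bounds it suffices to consider formulations of ratio less than 2. By Proposition 3.1 and Theorem 3.1 *ii)*, their encodings are proper and all their states are affine.

*i)* The two states $\{0\}$ and $\{2\cdot\mathbf 1_i:i\in[k]\}$ are affine. Take the support of an optimal solution, and give two copies of each of its edges to one route that uses it. This is a weak solution of cost at most $2z^*$ described by these states.

For the lower bound, Lemma 4.1 shows that a state contains at most two unit vectors. A proper encoding therefore has at least $1+k/2$ states, so $b>\log_2k-1$.

*ii)* There are at most $(k+1)^{\lambda+5}$ patterns of weight at most $\lambda+5$. Making each of them a state gives the upper bound, by Theorem 2.1.

For the lower bound, put $w=(pb)^{p-1}$, so that $k\ge12p^2w^2$. Call a state *light* if its weight is at most $3p^2w$. By Lemma 4.1, the odd entries of the patterns in a light state lie in a set of at most $6p^2w$ coordinates. Choose $W\subseteq[k]$ uniformly among the sets of size $w$. The probability that $W$ contains more than $b$ of these coordinates, for some light state, is at most
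$$2^b\,(6p^2w)^{b+1}\Big(\frac wk\Big)^{b+1}\le\frac12.$$

Fix a set $W$ for which this does not happen, and take the instance of Lemma 2.1 with $\mu=b$. Consider an accepted vector. If the state of some link is not light, that link alone costs more than $3p^2w$. Otherwise Lemma 2.1 applies to the weak solution given by F1. In both cases the cost is at least $(3/2-3/p)z^*$.

*iii)* The upper bound uses the covering bound of [2], which we derive in the form needed here. For $0\le w\le k/2$, choose $w$ disjoint pairs of coordinates. The $2^w$ binary vectors with exactly one 1 in each pair, and zeros elsewhere, form an affine state of weight $w$.

If the pairs are chosen at random, this state contains a given binary vector of weight $w$ with probability $2^w/\binom kw$. Hence $\lceil k\binom kw2^{-w}\rceil$ independent choices all miss that vector with probability at most $e^{-k}<2^{-k}$. Some outcome therefore covers every binary vector of weight $w$. Complementing these states covers the weights above $k/2$.

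Add the $k$ states $\{2\cdot\mathbf 1_i\}$. We have then covered $P_k$ with at most
$$2\big(k(3/2)^k+k/2+1\big)+k\le5k(3/2)^k\le2^b$$
affine states. The formulation is exact by Proposition 2.1.

Conversely, suppose that a formulation has ratio less than $1+1/(6k)$. Since the costs are integers, it attains $z^*$ on every instance of Proposition 2.2. By (1) and properness, every binary pattern then lies in a state. A state has a single weight $w$ and, by Lemma 4.1, contains at most $2^w$ binary patterns. Therefore
$$2^b\ge\sum_{w=0}^k\binom kw2^{-w}=(3/2)^k.$$

*iv)* Suppose that the ratio is at most $1+\varepsilon$, where $\varepsilon\le1/4$, and put $w=\lfloor k/3\rfloor$. For each set $W$ of size $w$, the instance of Proposition 2.2 has an accepted vector of cost at most $6w+2\varepsilon k$. By (1), the state $\Lambda$ of the distinguished edge has weight at most $w+2\varepsilon k$. Also by (1), the incidence vector of $W$ is within Hamming distance $2\varepsilon k$ of an element of $\bar\Lambda$. With $h$ denoting the binary entropy function, Lemma 4.1 gives
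$$\binom kw\le2^b\cdot2^{w+2\varepsilon k}\cdot2^{h(2\varepsilon)k}.$$
Since $h(1/3)-1/3=\log_2(3/2)$, we obtain
$$b\ge\big(\log_2(3/2)-2\varepsilon-h(2\varepsilon)\big)k-O(\log k).$$
This exceeds $\gamma k$ when $\varepsilon$ is small and $k$ is large. ■

If $b/\log k\to\infty$ and $b=k^{o(1)}$, then both conditions in *ii)* eventually hold for any fixed $\lambda$ and $p$. This gives the middle row of Table 1.

**Remark 4.1** There is a simple explicit encoding within a constant factor of the bound in *iii)*. Group the depots in pairs, leaving one alone if $k$ is odd. On each edge, record whether each group makes 0, 1 or 2 traversals in total. The $3^{\lceil k/2\rceil}$ resulting states are affine and cover $P_k$. They give an exact formulation with about $0.793k$ binary variables per edge, against about $0.585k$ for the best possible one.

## 5 Conclusions

We have determined how much can be gained by aggregating depots in edge formulations of the MDRPP, when routes avoid the other depots. Unless NP = coNP, an exact formulation of this type needs $k\log_2(3/2)$ binary variables per edge, and $\log_2k+O(1)$ more are enough. Aggregation can therefore save only a constant factor over depot-indexed variables, whatever certifiable inequalities are added. With $k^{o(1)}$ variables per edge, the worst-case loss is asymptotically at least 50%. That figure is attained once the number of variables grows faster than $\log k$.

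These are worst-case results, and they do not say whether the benchmark values reported in [7] are affected. It remains open to find the best ratio when $b$ is a fixed power of $k$, and to decide whether the constant $\log_2(3/2)$ can be attained with pairwise disjoint states.
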